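# Spectral Gradient Descent Whitens Anisotropic Data in Two Steps: Large Learning Rates in Phase Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral gradient descent (SpecGD), the idealized form of Muon, is known to resist anisotropy in phase retrieval when the learning rate is small and the covariance has one spike orthogonal to the signal. We ask how large the learning rate can be, and what is learned near that limit. We consider a wide quadratic network with small initialization and Gaussian inputs of arbitrary covariance, and write $\eta^2=s\,\mathbb E y/\mathbb E\|x\|^2$. Above a critical value $s_c\in(1,3)$, isotropically initialized SpecGD never learns. For $1<s<s_c$, the second iterate has rank one and equals an explicit ridge-type estimator in which the covariance has been inverted. Its output has correlation at least $(s-1)/2$ with the target, whatever the condition number, and $s_c\to3$ as the effective rank grows. With finite data, the rank-one structure appears at the sharp threshold $n=\frac{2}{s-1}d\log d$. For power-law inputs we identify a dimension-free sample exponent. Lower bounds show that both width and orthogonalization are needed.

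## 1 Introduction

Gradient methods are sensitive to the covariance of their inputs. High-variance directions dominate the gradient even when they say nothing about the target. The classical remedy is to estimate the covariance and invert it. Muon (Jordan et al., 2024) instead replaces each gradient matrix by its polar factor. How much of the classical remedy does this operation recover?

Three lines of work give partial answers. First, Ma et al. (2026) obtain condition-number-free rates for matrix factorization and in-context linear regression, through reductions to independent scalar recursions. Second, Paquette et al. (2026) show that large-batch Muon acts in matrix least squares as a square-root preconditioner, which weakens the effect of anisotropy without removing it.

Finally, and closest to this paper, Braun et al. (2026) study phase retrieval with covariance $I_d+\lambda vv^\top$, where $v$ is orthogonal to the signal. For $\eta=\kappa/\sqrt{d+\lambda}$ with $\kappa$ small, they prove that population SpecGD aligns within $O(\sqrt{d+\lambda})$ steps. They also observe that larger learning rates seem to work, and leave that regime open.

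Their reduced equations contain two different thresholds. As the mean network output increases, the bulk stops growing at about $\mathbb Ey$, while the signal keeps growing until about $3\,\mathbb Ey$. A small learning rate holds the trajectory near the first threshold. We study what happens when a single step lands between the two. The next step then cancels every direction except one, and the survivor is correlated with the signal for every covariance.

### 1.1 Contributions

- **The learning rate acts as a ridge parameter.** We compute the second iterate for arbitrary covariance and signal. Raising the learning rate moves it along a regularization path that ends with full inversion of the covariance. The resulting alignment bound is sharp and involves neither the dimension nor the condition number (Theorem 4.1).

- **Success is not monotone in the learning rate.** SpecGD is trapped forever above the critical rate. At large effective rank it is also trapped in a band below the successful window (Theorem 4.2).

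- **Sharp sample requirements.** We find the exact leading constant of the sample threshold, which is the same across covariances. We also give a dimension-free guarantee that is tight up to logarithms for power-law inputs (Section 4.2).

- **Width and orthogonalization are both needed.** For narrow networks, and for gradient descent (GD) with arbitrary step sizes and momentum, no bounded number of steps gives such a guarantee (Theorem 4.6).

### 1.2 Other Related Work

**Large steps of Muon.** Rhee et al. (2026) give heuristic and numerical evidence for a schedule that aligns the factors of a matrix factorization problem in two steps. Their problem has no input covariance to invert. They and Gonon et al. (2026) also describe period-two orbits caused by fixed step lengths, which is the mechanism behind our trapping result. Kim et al. (2026) analyze one Muon step in associative memory.

**Feature learning in a few steps.** Taking a large step on the first layer and then fitting the output layer is a standard model of feature learning (Ba et al., 2022; Damian et al., 2022). Anisotropy can mislead gradient-based feature learning (Mousavi-Hosseini et al., 2023). Stöger and Soltanolkotabi (2021) show that GD from small initialization behaves like a power method. In our regime, SpecGD instead solves a generalized eigenvalue problem as the learning rate approaches its critical value.

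**Spectral estimators.** Weighted covariance matrices underlie spectral initialization for phase retrieval (Netrapalli et al., 2013). Chen and Candès (2017) explain why large responses cost a logarithmic factor in sample size. Principal Hessian directions (Li, 1992) handle anisotropy by explicit whitening. Zhang et al. (2023) analyze spectral estimators without whitening, for spectra bounded away from zero and infinity. Their optimal preprocessing uses only the trace of the covariance, as our learning rate does. Computing spectral projectors from polar factors is established in numerical linear algebra (Nakatsukasa and Higham, 2013). Our contribution is to show that unmodified training produces such a projector, with guarantees uniform in the condition number.

### 1.3 Notations

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The column space of $A$ is $\operatorname{col}A$, and $P_S$ is the orthogonal projector onto a subspace $S$. The symbols $O_P,o_P$ refer to bounds in probability, and "w.h.p." means with probability tending to one.

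## 2 Statistical Framework

**Data generation.** Let $d\ge2$ and
$$y=(x^\top w_\star)^2+\nu,\qquad x\sim\mathcal N(0,Q),\qquad \nu\sim\mathcal N(0,\sigma^2),$$
with $\|w_\star\|=1$ and $\nu$ independent of $x$. The covariance $Q\succ0$ is arbitrary, with eigenvalues $q_1\ge\dots\ge q_d$. Define
$$q_\star=w_\star^\top Qw_\star,\qquad e=\frac{Q^{1/2}w_\star}{\sqrt{q_\star}},\qquad \bar Q=\frac{Q}{\operatorname{Tr}Q},\qquad R=\frac{\operatorname{Tr}Q}{\|Q\|},\qquad \chi=e^\top\bar Qe .$$
The unit vector $e$ is the signal in whitened coordinates, and $R$ is the effective rank.

**Remark 2.1.** We always have $\chi\le1/R<1$. Thus $\chi$ is small when the effective rank is large. It is also small when the signal avoids the dominant directions. In the model of Braun et al., $\chi=1/(d+\lambda)$ for every $\lambda$.

**Model and loss.** The network is $f_W(x)=x^\top Mx$, where $M=WW^\top$ and $W\in\mathbb R^{d\times m}$. The loss is $\mathcal L(W)=\mathbb E(y-f_W(x))^2$. In the *empirical setting*, the expectation is replaced by an average over $n$ independent samples, reused at each step.

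**Signal alignment.** We use two measures, both set to zero at $M=0$:
$$\mathrm{Align}(M)=\frac{w_\star^\top Mw_\star}{\|M\|_F},\qquad \mathrm{Align}_Q(M)=\frac{e^\top\tilde Me}{\|\tilde M\|_F},\qquad \tilde M=\frac{Q^{1/2}MQ^{1/2}}{q_\star}.$$
The first is that of Braun et al. The second is the Pearson correlation between $f_W(x)$ and $(x^\top w_\star)^2$ on a fresh input.

**Initialization.** We take $W_0=\theta V$. In the population setting, $V$ is any matrix of rank $d$. In the empirical setting, $V$ is independent of the data and has rank at least $\min(n,d)$. Gaussian initialization of sufficient width qualifies. *Stiefel initialization* means that $m=d$ and $V=U$ is orthogonal.

**Optimization.** SpecGD is the iteration
$$W_{k+1}=W_k-\eta\,\mathrm{polar}(\nabla\mathcal L(W_k)),\qquad \mathrm{polar}(A)=(AA^\top)^{-1/2}A,$$
where the inverse is a pseudoinverse. We parametrize the learning rate by
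$$\eta^2=s\,\frac{q_\star}{\operatorname{Tr}Q}=s\,\frac{\mathbb Ey}{\mathbb E\|x\|^2}.$$
Setting it requires two scalar moments. In the spiked model, $s=\kappa^2$.

## 3 Reduced Dynamics: A Spectral Projector

### 3.1 The Residual Matrix

Write $x=Q^{1/2}z$. The gradient is $\nabla\mathcal L(W)=-4q_\star H(W)W$, where
$$H(W)=Q^{1/2}K(W)Q^{1/2},\qquad K(W)=q_\star^{-1}\,\mathbb E\big[(y-f_W(x))zz^\top\big].$$
In the population setting, Wick's formula gives
$$K(W)=2(ee^\top-\tilde M)+(1-\operatorname{Tr}\tilde M)I. \tag{1}$$
Let $K_t,H_t$ be these matrices at the isotropic point $M=t\,(q_\star/\operatorname{Tr}Q)I$. Then
$$K_t=(I+2ee^\top)-t(I+2\bar Q). \tag{2}$$
Their empirical versions are $\hat H_t=Q^{1/2}\hat K_tQ^{1/2}$ and
$$\hat K_t=\frac1n\sum_{i=1}^n r_i(t)z_iz_i^\top,\qquad r_i(t)=g_i^2+\frac{\nu_i}{q_\star}-t\omega_i, \tag{3}$$
where $g_i=e^\top z_i$ and $\omega_i=z_i^\top\bar Qz_i$.

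### 3.2 Two Steps of Training

**Step I (expansion).** The first update sends every direction seen in the data to the common scale $\eta$.

**Step II (cancellation).** The second update doubles the directions in which the residual matrix is positive and removes the others.

**Lemma 3.1.** *In the population setting, suppose $H_s$ is invertible, and let $\Pi$ project onto the span of its eigenvectors with positive eigenvalues. Then*
$$M_2^\circ:=\lim_{\theta\to0}W_2W_2^\top=4\eta^2\,\Pi .$$
*In the empirical setting the same identity holds almost surely, with $\hat H_s$ in place of $H_s$ and no invertibility assumption.*

**Remark 3.2.** The first gradient is $O(\theta)$, so its contribution to a momentum buffer vanishes at the second step. All results about $M_2^\circ$ therefore also hold for Muon with momentum and exact orthogonalization.

## 4 Main Results

### 4.1 Dynamics of SpecGD

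We begin with the population setting. Define the critical value
$$s_c=\max_{z\ne0}\frac{z^\top(I+2ee^\top)z}{z^\top(I+2\bar Q)z}.$$
Taking $z=e$ for the lower bound, we have
$$1<\frac3{1+2\chi}\le s_c<3. \tag{4}$$

**Theorem 4.1 (Two-step whitening).** *Let $1<s<s_c$. Then $M_2^\circ=4\eta^2uu^\top$ for a unit vector $u$, and the following holds.*

*(i) The learned direction is*
$$u\ \propto\ \Big(Q+\tfrac{2s}{s-1}Q\bar Q+\rho(s)I\Big)^{-1}Qw_\star,$$
*where $\rho(s)$ decreases continuously from $\infty$ to $0$ on $(1,s_c)$. In particular, $u=\pm w_\star$ if $w_\star$ is an eigenvector of $Q$.*

*(ii) We have $\mathrm{Align}_Q(M_2^\circ)>(s-1)/2$. For each $s\in(1,3)$, this bound is the infimum over all instances with $s_c>s$.*

*(iii) At the critical rate,*
$$\lim_{s\uparrow s_c}\mathrm{Align}(M_2^\circ)\ge1-\frac9{(2R+1)^2}.$$

Since $Q\bar Q\preceq Q/R$, part (i) is, up to a finite-$R$ correction, the ridge regression of the unobserved signed response $x^\top w_\star$ on $x$. At the lower end of the window, SpecGD returns the variance-biased direction $Qw_\star$. At the upper end, the factor $Q$ has been inverted.

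Part (ii) needs no fine tuning. For example, $s=2.9$ gives correlation above $0.95$ on every instance with $\chi\le0.01$. Approaching the limit in (iii) does require instance-dependent tuning.

Fitting one output scalar turns (ii) into a risk bound. Standard normals with correlation $c$ satisfy $\mathbb E g_1^2g_2^2=1+2c^2$, so
$$\min_{a\in\mathbb R}\mathbb E\big((x^\top w_\star)^2-a\,x^\top M_2^\circ x\big)^2\le\Big(1-\frac{s^2}9\Big)\,\mathbb E(x^\top w_\star)^4 .$$

The next result treats a nonvanishing initialization and later iterates.

**Theorem 4.2 (Traps and persistence).** *Use Stiefel initialization, and put $s_j=(\theta+j\eta)^2\operatorname{Tr}Q/q_\star$.*

*(i) If $s_j<R/(R+2)$ and $s_{j+1}>s_c$ for some $j\ge0$, then $\mathrm{Align}(M_k)=d^{-1/2}$ for all $k$.*

*(ii) If $s_0\le1/9$ and $1<s_1<s_c$, then $W_2=(\theta I+2\eta uu^\top)U$, where $u$ is the vector of Theorem 4.1 at $s=s_1$.*

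*(iii) If, in addition to the hypotheses of (ii), $w_\star$ is an eigenvector of $Q$, then*
$$W_k=(\theta I+k\eta\,w_\star w_\star^\top)U$$
*for every even $k$ with $(\theta+k\eta)^2\le1-s_1/3$.*

For small $\theta$, part (i) applies when $s>s_c$, so the upper end of the window is exact. It also applies when $s_c/4<s<R/(R+2)$. In the limit $R\to\infty$, SpecGD thus never learns for $s\in(3/4,1)$, learns in two steps for $s\in(1,3)$, and never learns for $s\ge3$.

### 4.2 Finite Samples

**Assumption 1.** We consider a sequence of empirical problems with $n,d\to\infty$, $\chi\to0$ and $\sigma=O(q_\star)$. The value $s\in(1,3)$ is fixed.

The condition number may grow arbitrarily fast.

**Theorem 4.3 (Sharp sample threshold).** *Under Assumption 1, suppose $2d\log d/n\to b\in[0,\infty]$.*

*(i) If $b<s-1$, then $M_2^\circ$ has rank one w.h.p., and*
$$\mathrm{Align}_Q(M_2^\circ)\ge\frac{s-1-b}{2-b}-o_P(1).$$
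*If also $Qw_\star=q_dw_\star$, then $\mathrm{Align}(M_2^\circ)\to1$ in probability.*

*(ii) If $b>s-1$, then $\operatorname{rank}M_2^\circ\to\infty$ and $\mathrm{Align}(M_2^\circ)\to0$ in probability.*

In the model of Braun et al., alignment therefore jumps from zero to one at $n=2d\log d/(\kappa^2-1)$, for every spike strength.

Below this threshold the iterate contains spurious directions. They may have so little variance that prediction is unaffected. For $\tau>0$, define
$$d_\tau=\sum_j\frac{q_j}{q_j+\tau},\qquad \Phi(\tau)^2=\sum_j\min(q_j,\tau)^2 .$$

**Theorem 4.4 (Dimension-free guarantee).** *Under Assumption 1, suppose some sequence $\tau$ satisfies $\Phi(\tau)=o(q_\star)$ and $d_\tau\log^3n=o(n)$. Then*
$$\mathrm{Align}_Q(M_2^\circ)\ge\frac{s-1}2-o_P(1).$$

**Proposition 4.5 (Power-law inputs).** *Under Assumption 1, let $q_j=j^{-\alpha}$ with $\alpha>1$ fixed, and let $w_\star$ be an eigenvector of $Q$. Put $n_\star=q_\star^{-2/(2\alpha-1)}$.*

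*(i) If $n/\log^3n\gg n_\star$, then $\mathrm{Align}_Q(M_2^\circ)\ge(s-1)/2-o_P(1)$.*

*(ii) If $n\ll n_\star$ and $d\ge2n$, then $\mathrm{Align}_Q(M_2^\circ)\to0$ in probability.*

When $d$ is large, a signal in the $j$-th eigendirection thus needs about $j^{2\alpha/(2\alpha-1)}$ samples. The same number of neurons suffices.

### 4.3 Comparison with GD and Narrow Networks

We compare with two classes of population methods. All their scalar coefficients may depend on the instance and on the trajectory.

A *column-span method* keeps the columns of each iterate in the span of the columns of earlier iterates and their gradients. This includes GD, SpecGD and Muon, with any momentum, weight decay and learning rates.

A *degree-$\Delta$ method* forms each iterate as a linear combination of earlier iterates and matrices $(BB^\top)^iB$. Here $2i+1\le\Delta$, and $B$ is a linear combination of earlier gradients. GD with momentum has $\Delta=1$. Muon with $N$ quintic Newton–Schulz iterations has $\Delta=5^N$.

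**Theorem 4.6.** *For all integers $J\ge1$ and $\ell\ge2$, and all $\Lambda>1$, there is an instance with dimension $(J+1)\ell$, condition number $\Lambda$ and $R\ge\ell$ on which the following holds.*

*(i) From Gaussian initialization of width $m\le\ell-3$, every column-span method satisfies, for $k\le J$,*
$$\mathbb E\,\mathrm{Align}_Q(M_k)\le\frac{4J^2}\Lambda+\frac m{\ell-2}.$$

*(ii) From Stiefel initialization, every degree-$\Delta$ method satisfies, whenever $2(3\Delta)^k\le J$,*
$$\mathrm{Align}_Q(M_k)\le\frac{8J^2}\Lambda+\frac2{\sqrt{\ell-1}}.$$

In the worst case, a narrow network therefore needs $\Omega(\min\{\sqrt\Lambda,d/m\})$ steps. Full-width GD needs $\Omega(\log\min\{\Lambda,d\})$ steps even with ideal coefficients. On the same instances, two full-width SpecGD steps reach $\mathrm{Align}_Q=1-O(1/\ell)$.

Part (ii) also locates the remaining cost of conditioning. Reproducing the two exact steps requires at least logarithmically many Newton–Schulz iterations.

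## 5 Proof Outline

### 5.1 The positive cone

The eigenvalues and eigenvectors of $H_s=Q^{1/2}K_sQ^{1/2}$ depend strongly on $Q$. By Sylvester's law of inertia, however, $H_s$ and $K_s$ have the same number of positive eigenvalues. Moreover, (2) gives
$$K_s\prec2ee^\top-(s-1)I .$$
Thus $u^\top H_su>0$ forces $Q^{1/2}u$ into a cone around $e$ whose aperture depends only on $s$. Lemma 3.1 says that SpecGD retains exactly the positive spectral subspace, however small its eigenvalues are. This is why no condition number appears.

### 5.2 Sampling

The same argument applies to $\hat K_s$, which is built from isotropic vectors. On $e^\perp$, the typical samples contribute about $1-s$. The samples with the largest responses add $2d\log n/n$ in their own directions. Theorem 4.3 compares these two terms. For Theorem 4.4, we prove concentration relative to $Q+\tau I$. This permits spurious positive directions but forces them to have variance at most $\tau$.

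### 5.3 Lower bounds

The signal enters the population gradient only through $Qw_\star$ and scalars. Both classes in Theorem 4.6 therefore see it through vectors $\phi(Q)w_\star$ with $\phi(0)=0$. We bound the degree of $\phi$ and adapt the classical Chebyshev construction for Krylov methods (Nemirovsky, 1992).

## 6 Discussion and Future Work

Large learning rates change the statistical problem that SpecGD solves. The first step creates a prediction proportional to $\|x\|^2$. The second subtracts it from the labels and extracts the positive part of the residual matrix. Together they whiten the inputs without forming a preconditioner.

For general covariance, our guarantees concern the second iterate, and small risk requires fitting an output scalar. We prove persistence only when the signal is an eigenvector. The finite-sample results are limits as the initialization vanishes. Later iterates in the general case remain to be understood, as do widths below $\min(n,d)$, which include the learning-rate heat map of Braun et al.

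# Appendix

Appendix A proves the two-step identity, and Appendix B treats the population dynamics. Appendices C and D contain the finite-sample proofs. Appendix E proves the lower bounds.

Throughout, $p=Q^{1/2}e$. For a nonzero orthogonal projector $\Pi$, the matrices $Q^{1/2}\Pi Q^{1/2}$ and $\Pi Q\Pi$ have the same eigenvalues, so
$$\mathrm{Align}_Q(\Pi)=\frac{\|\Pi p\|^2}{\|\Pi Q\Pi\|_F}. \tag{5}$$

## A Proof of Lemma 3.1

Let $S=\mathbb R^d$ in the population setting and $S=\operatorname{span}(x_1,\dots,x_n)$ in the empirical setting. We omit hats in this proof. For every $W$, the columns of $H(W)$ lie in $S$.

**Step 1: ranks.** We claim that $H_0$, $H_s$ and $H_0V$ all have column space $S$. In the population setting this follows from $K_0\succ0$ and the hypotheses.

In the empirical setting, fix $t\ge0$. Since $ee^\top\ne t\bar Q$, each $r_i(t)$ is a nonzero polynomial in Gaussian variables, and so is almost surely nonzero. If $n\le d$, the inputs are almost surely linearly independent, which gives $\operatorname{col}H_t=S$.

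If $n>d$, then $\det H_t$ is a polynomial in the data. It is not identically zero, as one sees by setting $x_{d+1}=\dots=x_n=0$. Hence it is almost surely nonzero.

Finally, the vectors $V^\top x_i$ are nondegenerate Gaussians in a space of dimension $\operatorname{rank}V\ge\min(n,d)$. Thus $V^\top$ is almost surely injective on $S$, and $\operatorname{col}(H_0V)=S$.

**Step 2: the first update.** As $\theta\to0$, we have $H(W_0)V\to H_0V$. By Step 1, these matrices have rank $\dim S$ for small $\theta$. The polar factor is continuous on matrices of fixed rank. Therefore $W_1\to\eta P$, where $P=\mathrm{polar}(H_0V)$ and $PP^\top=P_S$.

**Step 3: the second update.** For $x\in S$ we have $f_{\eta P}(x)=\eta^2\|x\|^2$, so $H(\eta P)=H_s$. Since $(H_sP)(H_sP)^\top=H_s^2$, the matrix $H_sP$ has rank $\dim S$ and
$$\mathrm{polar}(H_sP)=\operatorname{sgn}(H_s)P=(2\Pi-P_S)P.$$
Continuity applies again and gives $W_2\to\eta P+\eta(2\Pi-P_S)P=2\eta\Pi P$. Hence $W_2W_2^\top\to4\eta^2\Pi$. ∎

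## B Population dynamics

### B.1 Proof of Theorem 4.1

**Step 1: inertia.** By (2), the quadratic form $K_s$ is negative definite on $e^\perp$. It takes a positive value because $s<s_c$. So $K_s$, and hence $H_s$, has one positive and $d-1$ negative eigenvalues. Lemma 3.1 gives $M_2^\circ=4\eta^2uu^\top$, where $H_su=\mu u$ with $\mu>0$.

**Step 2: the direction.** We have
$$H_s=2pp^\top-(s-1)Q-2sQ\bar Q. \tag{6}$$
The eigenvalue equation becomes
$$\big((s-1)Q+2sQ\bar Q+\mu I\big)u=2(p^\top u)\,p .$$
Since $p\propto Qw_\star$, this is the formula in (i), with $\rho(s)=\lambda_{\max}(H_s)/(s-1)$. The numerator is continuous and strictly decreasing in $s$. It is positive at $s=1$ and zero at $s=s_c$. This proves (i).

**Step 3: the correlation.** From $u^\top H_su>0$ and (6) we get $2(p^\top u)^2>(s-1)u^\top Qu$. By (5), this is the bound in (ii).

For sharpness, fix $a\in((s-1)/2,1)$. Take $Q=\operatorname{diag}(\delta,1,\dots,1)$, and choose $w_\star$ so that $e=(\sqrt{1-a},\sqrt a,0,\dots,0)$. Let $\delta\to0$ and $d\to\infty$, so that $s_c\to3$.

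By (i), $u$ is supported on the first two coordinates. The corresponding block of $H_s$ tends to $\operatorname{diag}(0,\,2a-s+1)$, whose second entry is positive. Hence $u$ tends, up to sign, to the second coordinate vector, and $\mathrm{Align}_Q\to a$. Now let $a\downarrow(s-1)/2$.

**Step 4: the critical rate.** As $s\uparrow s_c$, the direction $u$ tends to that of $B^{-1}w_\star$, where $B=I+\frac{2s_c}{s_c-1}\bar Q$. By (4), $s_c\ge3R/(R+2)$, so $s_c/(s_c-1)\le3R/(2R-2)$. The condition number of $B$ is therefore at most $c=(R+2)/(R-1)$. Kantorovich's inequality gives
$$\frac{(w_\star^\top B^{-1}w_\star)^2}{\|B^{-1}w_\star\|^2}\ge\frac{4c}{(1+c)^2}=1-\frac9{(2R+1)^2}. \qquad ∎$$

### B.2 Proof of Theorem 4.2

By (2), $H_t\succ0$ for $t<R/(R+2)$, and $H_t\prec0$ for $t>s_c$. At $W=(\theta+j\eta)U$, the update adds $\eta\operatorname{sgn}(H_{s_j})U$.

**(i)** The iterates increase by $\eta U$ until they reach $(\theta+(j+1)\eta)U$. They then alternate between this matrix and $(\theta+j\eta)U$. Every $M_k$ is a positive multiple of $I$.

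**(ii)** Since $s_0\le1/9<R/(R+2)$, we have $W_1=(\theta+\eta)U$. The next update adds $\eta(2uu^\top-I)U$.

**(iii)** Here $e=w_\star$ and $\chi=q_\star/\operatorname{Tr}Q$. Work in an eigenbasis of $Q$ containing $w_\star$. We show by induction that $W_iU^\top$ is diagonal for $i\le k$. Its signal entry is $\theta+i\eta$, and its other entries are $\theta$ for even $i$ and $\theta+\eta$ for odd $i$.

Suppose this holds at some $i<k$, and put $a=(\theta+i\eta)^2<1-s_1/3$. Let $t=s_0$ for even $i$ and $t=s_1$ for odd $i$. By (1), $K(W_i)$ is diagonal. Its signal entry is $3-3a-t(1-\chi)>0$, and its other entries are
$$1-a-t(1-\chi)-2tq_j/\operatorname{Tr}Q .$$
For even $i$, these are at least $1-a-3s_0>(s_1-1)/3>0$. For odd $i$, we have $a\ge(\theta+\eta)^2=s_1\chi$, so they are less than $1-s_1<0$. The update adds $\eta$ times these signs to the diagonal entries, which completes the induction. ∎

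## C The sample threshold

We use three standard facts (see Vershynin, 2018).

- **(F1)** If $Z$ is a standard Gaussian matrix with $k$ columns and $A$ is fixed, then $\|AZ\|\le\|A\|_F+\|A\|(\sqrt k+t)$ with probability at least $1-e^{-t^2/2}$. This is the Gaussian Chevet inequality combined with concentration.
- **(F2)** The least singular value of a $2n\times n$ standard Gaussian matrix is at least $\sqrt n/3$ w.h.p.
- **(F3)** Let $\xi_i\in\mathbb R^d$ be i.i.d. with sub-Gaussian norm $O(1)$, and let $a_i$ be fixed weights. With probability at least $1-2e^{-d}$,
$$\Big\|\sum_ia_i(\xi_i\xi_i^\top-\mathbb E\xi_i\xi_i^\top)\Big\|=O\big(\sqrt d\,\|a\|_2+d\,\|a\|_\infty\big).$$
This is Bernstein's inequality applied on a net of the sphere.

Write $r_i=r_i(s)$ and $z_i=g_ie+\zeta_i$. The vectors $\zeta_i$ are standard Gaussian in $e^\perp$ and independent of all $g_j,\nu_j$. Put $b_n=2d\log n/n$.

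### C.1 Proof of Theorem 4.3(i)

Here $n/d\to\infty$, so $b_n=2d\log d/n+2(d/n)\log(n/d)\to b$. In particular, $d/n=O(1/\log n)$. Decompose $\hat K_s=A+N-sB$ according to the three terms of $r_i$ in (3).

**Step 1: noise.** Conditionally on the noise, (F3) gives
$$\|N\|=O_P\big(\sqrt{d/n}+d\sqrt{\log n}/n\big)=o_P(1).$$

**Step 2: the isotropic prediction.** For fixed $L$, we have $B\succeq n^{-1}\sum_i\min(\omega_i,L)z_iz_i^\top$. By (F3), the right side is within $o_P(1)$ of its mean.

The variable $\omega_1$ is a convex combination of squared standard normals. So for every unit vector $v$, Hölder's inequality gives
$$\mathbb E(\omega_1-L)_+(v^\top z_1)^2\le L^{-1}\,\mathbb E\,\omega_1^2(v^\top z_1)^2\le15/L .$$
Since $\mathbb E\,\omega_1z_1z_1^\top=I+2\bar Q$ and $L$ is arbitrary, $B\succeq(1-o_P(1))I$.

**Step 3: the labels.** We have $e^\top Ae=3+o_P(1)$. The off-diagonal block $n^{-1}\sum_ig_i^3\zeta_i$ has mean squared norm $15(d-1)/n=o(1)$.

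Split the remaining block $n^{-1}\sum_ig_i^2\zeta_i\zeta_i^\top$ according to whether $g_i^2\le\sqrt{\log n}$. Conditionally on the $g_i$, (F1) bounds the norm of the sum over either index set $T$ by
$$\bigg(\Big(\frac1n\sum_{i\in T}g_i^2\Big)^{1/2}+(1+o_P(1))\sqrt{\frac dn}\,\max_{i\in T}|g_i|\bigg)^2 .$$
For the small responses, this is $1+o_P(1)$. For the large responses, the first term is $o_P(1)$ by Markov's inequality, and $\max_ig_i^2\le(2+o_P(1))\log n$. Their contribution is therefore at most $b+o_P(1)$.

Combining the three steps,
$$\hat K_s\preceq(2-b)\,ee^\top-(s-1-b-o_P(1))\,I. \tag{7}$$

**Step 4: rank and correlation.** By (7), $\hat K_s$ is negative definite on $e^\perp$ w.h.p. Chebyshev's inequality gives $e^\top\hat K_se=3-s+o_P(1)>0$. Thus $\hat H_s$ has exactly one positive eigenvalue $\mu$, with unit eigenvector $u$. Evaluating (7) at $Q^{1/2}u$ and using (5) gives the stated bound on $\mathrm{Align}_Q$.

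**Step 5: Euclidean alignment.** Suppose $Qw_\star=q_dw_\star$, so that $e=w_\star$. Write $u=cw_\star+h$ with $h\perp w_\star$, and put $\tilde h=Q^{1/2}h\perp e$.

We have $K_se\propto e$ and $\mathbb E\|\hat K_se-K_se\|^2=O(d/n)$. Together with (7), this gives
$$0\le\mu\|h\|^2=h^\top\hat H_su\le o_P(1)\sqrt{q_d}\,\|\tilde h\|-(s-1-b-o_P(1))\|\tilde h\|^2 .$$
Hence $\|h\|\le\|\tilde h\|/\sqrt{q_d}=o_P(1)$. ∎

### C.2 Proof of Theorem 4.3(ii)

We have $b_n\ge2d\log d/n$ when $n\ge d$, and $b_n\ge2\log n$ otherwise. Thus $\liminf b_n>s-1$.

Fix an integer $k$, and let $T$ index the $k$ largest values of $g_i^2$. Put $E=\operatorname{span}\{\zeta_i:i\in T\}$. This is a uniformly random $k$-dimensional subspace of $e^\perp$. We show that $\hat K_s$ is positive definite on $E$ w.h.p.

**Step 1: the extreme samples.** For $i\in T$ we have $g_i^2=(2+o_P(1))\log n$ and $\nu_i/q_\star=O_P(1)$. Also,
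$$\omega_i\le2\chi g_i^2+2\zeta_i^\top\bar Q\zeta_i=o_P(\log n). \tag{8}$$
So $r_i=(2+o_P(1))\log n$. The Gram matrix of $(\zeta_i)_{i\in T}$ is $d(I_k+o_P(1))$. Therefore, uniformly over unit vectors $v\in E$,
$$\frac1n\sum_{i\in T}r_i(z_i^\top v)^2\ge(1-o_P(1))\,b_n .$$

**Step 2: the other samples.** Replace $(\zeta_i)_{i\in T}$ by fresh independent copies, and let $\hat K'$ be the resulting matrix (3). It has the law of $\hat K_s$ and is independent of $E$. By Chebyshev's inequality, the compressions of $\hat K'$ and $K_s$ to $E$ differ by $O_P(n^{-1/2})$.

Since $E\perp e$ and $\mathbb E\operatorname{Tr}(P_E\bar Q)\le k/(d-1)$, the compression of $K_s$ is $(1-s)I_k+o_P(1)$. The $k$ resampled terms contribute $O_P(\log n/n)$ to the compression of $\hat K'$. Hence, uniformly over unit $v\in E$,
$$\frac1n\sum_{i\notin T}r_i(z_i^\top v)^2=1-s+o_P(1).$$

Adding the two estimates shows that $\operatorname{rank}\Pi\ge k$ w.h.p. Since $k$ is arbitrary and $\mathrm{Align}(\Pi)\le(\operatorname{rank}\Pi)^{-1/2}$, both claims follow. ∎

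## D Dimension-free bounds

### D.1 Proof of Theorem 4.4

Since $\min(q_1,\tau)\le\Phi(\tau)=o(q_\star)$ and $q_1\ge q_\star$, we also have $\tau=o(q_\star)$.

**Step 1: relative concentration.** Put $\xi_i=(Q+\tau I)^{-1/2}x_i$. Its covariance has norm at most one and trace $d_\tau$. Let
$$\epsilon=\Big\|\frac1n\sum_i\big(r_i\xi_i\xi_i^\top-\mathbb E\,r_i\xi_i\xi_i^\top\big)\Big\| .$$
For fixed symmetric matrices $A_i$ of size at most $n$ and independent random signs, the matrix Khintchine inequality (Tropp, 2015, Chapter 4) states that
$$\mathbb E\Big\|\sum_i\pm A_i\Big\|\le\sqrt{2\log(2n)}\,\Big\|\sum_iA_i^2\Big\|^{1/2}.$$
We symmetrize and apply this inequality conditionally on the data, within the span of the $\xi_i$. This yields
$$\mathbb E\epsilon\le\frac{2\sqrt{2\log(2n)}}n\ \mathbb E\Big[\max_i|r_i|\cdot\max_i\|\xi_i\|\cdot\Big\|\sum_i\xi_i\xi_i^\top\Big\|^{1/2}\Big].$$
The $r_i$ have bounded sub-exponential norm, so the first factor has $L^3$ norm $O(\log n)$. By (F1), the other two have $L^3$ norms $O(\sqrt{d_\tau+\log n})$ and $O(\sqrt n)$. Hölder's inequality gives
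$$\mathbb E\epsilon=O\Big(\sqrt{(d_\tau+\log n)\log^3n/n}\Big)=o(1).$$

By the definition of $\epsilon$, we have $\pm(\hat H_s-H_s)\preceq\epsilon(Q+\tau I)$. With $\beta=s-1-\epsilon$, equation (6) then gives
$$\hat H_s\preceq2pp^\top-\beta Q+\epsilon\tau I,\qquad w_\star^\top\hat H_sw_\star\ge(3-s-o_P(1))\,q_\star. \tag{9}$$
We may assume $\epsilon\le\beta$, which holds w.h.p.

**Step 2: the signal is retained.** Let $h=\|\Pi p\|^2$. By the second inequality in (9), the top eigenvector of $\hat H_s$ lies in the range of $\Pi$ w.h.p. Evaluating the first inequality at this eigenvector gives $\lambda_{\max}(\hat H_s)\le2h+\epsilon\tau$. Hence $h\ge(3-s-o_P(1))\,q_\star/2$.

**Step 3: the other directions have small variance.** Since $\Pi\hat H_s\Pi\succeq0$, (9) implies
$$\Pi Q\Pi\preceq\frac2\beta\,\Pi pp^\top\Pi+\tau I .$$
Thus the top eigenvalue of $\Pi Q\Pi$ is at most $2h/\beta+\tau$, and the others are at most $\tau$. By interlacing, the $j$-th eigenvalue is also at most $q_j$. Therefore
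$$\|\Pi Q\Pi\|_F\le\frac{2h}\beta+\tau+\Phi(\tau)=\Big(\frac2{s-1}+o_P(1)\Big)h .$$
The result follows from (5). ∎

### D.2 Proof of Proposition 4.5

Here $\chi=q_\star/\operatorname{Tr}Q$ and $\operatorname{Tr}Q=O(1)$, so $q_\star\to0$ and $n_\star\to\infty$.

**(i)** Choose $N$ with $n_\star\ll N\ll n/\log^3n$, and set $\tau=N^{-\alpha}$. Splitting the sums at $j=N$ gives $d_\tau=O(N)$ and $\Phi(\tau)=O(N^{1/2-\alpha})=o(q_\star)$. Theorem 4.4 applies.

**(ii)** Work in the eigenbasis of $Q$. Let $X=ZQ^{1/2}$ be the $n\times d$ data matrix. It has full row rank, and $\hat H_s=n^{-1}X^\top\operatorname{diag}(r_i)X$. So $\operatorname{rank}\Pi$ equals the number of positive $r_i$.

Once $\chi\le1/12$, the inequality in (8) shows that $r_i>0$ whenever $g_i^2>24$, $\nu_i\ge0$ and $\zeta_i^\top\bar Q\zeta_i\le2$. These three events are independent, and their probabilities are bounded below. Hence $\operatorname{rank}\Pi\ge2k$ w.h.p., where $k=\lceil cn\rceil$ for a constant $c>0$.

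Let $E$ consist of the vectors in the range of $\Pi$ whose first $k$ coordinates vanish. Then $\dim E\ge k$, and every $u\in E$ has the form $Q^{1/2}Z^\top a$ with $a\in\mathbb R^n$. Let $Q_{>k}$ be $Q$ with its first $k$ diagonal entries set to zero. By (F1) and (F2), w.h.p. and for all $u\in E$,
$$\|u\|^2=\|Q_{>k}^{1/2}Z^\top a\|^2\le Cn^{1-\alpha}\|a\|^2,\qquad u^\top Qu=\|QZ^\top a\|^2\ge q_{2n}^2\,\frac n9\,\|a\|^2 .$$
Thus $\Pi Q\Pi$ has at least $k$ eigenvalues that are $\Omega(n^{-\alpha})$, and $\|\Pi Q\Pi\|_F=\Omega(n^{1/2-\alpha})$. Since $\|\Pi p\|^2\le\|p\|^2=q_\star$, equation (5) gives $\mathrm{Align}_Q=O(q_\star n^{\alpha-1/2})=o(1)$ w.h.p. ∎

## E Proof of Theorem 4.6

**Step 1: the instance.** For $0\le j\le J$, set
$$t_j=\frac{\Lambda+1}2-\frac{\Lambda-1}2\cos\frac{j\pi}J,\qquad c_j=\prod_{i\ne j}\frac{t_i}{t_i-t_j}.$$
The sign of $c_j$ is $(-1)^j$. Lagrange interpolation gives $\phi(0)=\sum_jc_j\phi(t_j)$ for every polynomial of degree at most $J$.

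Apply this to the Chebyshev polynomial $\phi(t)=T_J\big(\frac{\Lambda+1-2t}{\Lambda-1}\big)$, which equals $(-1)^j$ at $t_j$. We obtain
$$\sum_j|c_j|=\cosh(J\psi),\qquad\text{where }\cosh\psi=\frac{\Lambda+1}{\Lambda-1}.$$

Let $Q$ have eigenvalues $t_0,\dots,t_J$, each of multiplicity $\ell$. Its condition number is $\Lambda$, and $R\ge\ell$. Choose a unit vector $v_j$ in each eigenspace $E_j$, and put $\pi_j=|c_j|/\cosh(J\psi)$. Define
$$e=\sum_j\sqrt{\pi_j}\,v_j,\qquad h=\sum_j(-1)^j\sqrt{\pi_j}\,v_j,\qquad w_\star\propto Q^{-1/2}e .$$
Both $e$ and $h$ are unit vectors. The interpolation identity gives $a:=h^\top e=1/\cosh(J\psi)$, and
$$h^\top Q^ie=0\quad(1\le i\le J),\qquad 1-a^2=\tanh^2(J\psi)\le J^2\tanh^2\psi\le\frac{4J^2}\Lambda. \tag{10}$$

**Step 2: column-span methods.** By (1),
$$\operatorname{col}\nabla\mathcal L(W)\subseteq Q\operatorname{col}W+\operatorname{span}(Qw_\star).$$
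The space $\mathcal V=\bigoplus_jP_{E_j}\operatorname{col}W_0$ contains $\operatorname{col}W_0$ and is invariant under $Q^{1/2}$. Induction therefore gives
$$\operatorname{col}\tilde M_k\subseteq\mathcal V+\operatorname{span}\{Q^ie:1\le i\le k\}.$$

Let $v_j'\in E_j$ be the projection of $v_j$ onto $\mathcal V^\perp$. Under Gaussian initialization, $\beta_j=\|v_j'\|^2$ has the $\mathrm{Beta}(\frac{\ell-m}2,\frac m2)$ distribution. Set
$$h'=\sum_j(-1)^j\sqrt{\pi_j}\,v_j'/\beta_j .$$
Then $h'\perp\mathcal V$, and $h'^\top Q^ie=h^\top Q^ie$ for all $i\ge0$. Moreover,
$$\mathbb E\|h'\|^2=\sum_j\pi_j\,\mathbb E\beta_j^{-1}=\frac{\ell-2}{\ell-m-2}.$$

For $k\le J$, (10) gives $\tilde M_kh'=0$. Only the component of $e$ orthogonal to $h'$ contributes to $e^\top\tilde M_ke$, so $\mathrm{Align}_Q(M_k)\le1-a^2/\|h'\|^2$. By Jensen's inequality,
$$\mathbb E\,\mathrm{Align}_Q(M_k)\le1-a^2\Big(1-\frac m{\ell-2}\Big)\le\frac{4J^2}\Lambda+\frac m{\ell-2}.$$

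**Step 3: degree-$\Delta$ methods.** Let $\mathcal A_D$ be the space of matrices
$$\phi(Q)+\sum_{i,j=1}^Dc_{ij}\,Q^iw_\star w_\star^\top Q^j,\qquad\deg\phi\le D .$$
These spaces are closed under transposition, and $\mathcal A_D\mathcal A_{D'}\subseteq\mathcal A_{D+D'}$.

If all iterates so far lie in $\mathcal A_DU$, then (1) places their gradients in $\mathcal A_{3D+2}U$. The next iterate lies in $\mathcal A_{D'}U$, where $D'=\Delta(3D+2)$ and hence $D'+1\le3\Delta(D+1)$. Since $W_0\in\mathcal A_0U$, we get $M_k\in\mathcal A_J$ whenever $2(3\Delta)^k\le J$.

Consequently, for some polynomial $\tilde\phi$ and coefficients $\tilde c_{ij}$,
$$\tilde M_k=\tilde\phi(Q)+\sum_{i,j=1}^J\tilde c_{ij}\,Q^iee^\top Q^j .$$
On $E_j\cap v_j^\perp$, this matrix acts as multiplication by $\tilde\phi(t_j)$. Each such value is thus an eigenvalue of multiplicity at least $\ell-1$. By (10),
$$h^\top\tilde M_kh=h^\top\tilde\phi(Q)h\le\frac{\|\tilde M_k\|_F}{\sqrt{\ell-1}}.$$
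Write $e=ah+r$, where $\|r\|^2=1-a^2$. Since $\tilde M_k\succeq0$,
$$e^\top\tilde M_ke\le2h^\top\tilde M_kh+2r^\top\tilde M_kr\le\Big(\frac2{\sqrt{\ell-1}}+\frac{8J^2}\Lambda\Big)\|\tilde M_k\|_F. \qquad ∎$$
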